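\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{How Far from Convex Can Convex Optimization Curves Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barzilai, Shamir and Zamani proved that gradient descent on a convex $L$-smooth function has a convex optimization curve if $\eta\le 1.75/L$, and that this can fail for larger step sizes. We extend their theorem to all $\eta<2/L$. First, we find the exact factor by which the decrease at any later step can exceed the decrease at an earlier one, for every step size and every strong convexity parameter $\mu\ge0$. This also gives the exact convexity threshold for each condition number. Second, writing $T=1/(4-2\eta L)$, we show that the curve sampled every $s$ steps is convex once $s\ge T\ln 2+3/2$, which is optimal up to the additive constant. Third, we answer their question of whether the curve can be concave for several consecutive steps. As $\eta\to2/L$, the longest possible concave run has length $T-\Theta(\log T)$. Runs of length $(1-o(1))T$ already occur in the plane, whereas on the line two consecutive concave steps are impossible.
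\end{abstract}

\section{Introduction}

Let $f:\mathbb{R}^d\to\mathbb{R}$ be convex and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. Gradient descent with step size $\eta$ starts at a point $x_0$ and iterates
\[
x_{n+1}=x_n-\eta\nabla f(x_n)~.
\]
Its \emph{optimization curve} is the piecewise linear curve through the points $(n,f(x_n))$. For $\eta\in(0,\frac2L)$, the \emph{decrements}
\[
\Delta_n=f(x_n)-f(x_{n+1})
\]
are non-negative \citep{nesterov}. The curve is convex exactly when they are also non-increasing. In that case a user who sees a small decrement knows that no later step will do better.

\citet{bsz} initiated the study of this property. Their main theorem states that the curve is convex for $\eta\le\frac{1.75}{L}$, and for $\eta\in(\frac{1.75}{L},\frac2L)$ they give a one-dimensional example with $\Delta_0<\Delta_1$. They ask whether convexity can fail at several indices, and in particular at several consecutive ones. \citet{hieu} subsequently considered a version of their theorem with the smoothness constant of a sublevel set, noted that quadratics have convex curves up to $\eta=\frac2L$, and gave counterexamples for inexact gradients and for a two-step method. Exact worst-case convergence rates are known for all $\eta<\frac2L$ (see, e.g., \citealp{rotaru}), but they do not compare one decrement with another. To our knowledge, it has remained open how large a failure of convexity can be, how long it can last, and whether strong convexity moves the threshold.

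We address all three questions. Our first result (Theorem~\ref{thm:main}) is that for every $\eta\in(0,\frac2L)$ and all $m>n$,
\begin{equation}\label{eq:intro}
\Delta_m\le K\Delta_n~,\qquad K=\max\left\{1,\ \sqrt{(\eta L)^2+\frac{2(\eta L-1)^2}{2-\eta L}}-\eta L\right\}~,
\end{equation}
and no smaller constant works. Here $K=1$ precisely when $\eta\le\frac{1.75}{L}$, so this contains the theorem of \citet{bsz}. We also find the corresponding constant for $\mu$-strongly convex functions, $0\le\mu<L$. It follows that all curves in that class are convex if and only if
\begin{equation}\label{eq:threshold}
\eta\le\eta_*(\mu,L):=\frac1L\left(2-\frac{1}{2+\sqrt{4+2\mu/(L-\mu)}}\right)~.
\end{equation}
This threshold rises from $\frac{1.75}{L}$ at $\mu=0$ to $\frac2L$ as $\mu\to L$.

Our other results show that non-convexity lives on the time scale $T=1/(4-2\eta L)$. The curve becomes exactly convex when sampled every $s\ge T\ln2+\frac32$ steps (Theorem~\ref{thm:stride}), and any run of consecutive concave steps is shorter than $T-\frac12\ln T$ (Theorem~\ref{thm:run}). The first bound is tight up to the additive constant, and the second up to the coefficient of the logarithm (Theorem~\ref{thm:lower}). In particular, arbitrarily long concave runs exist, which answers the question of \citet{bsz}. Such examples need at least two dimensions (Theorem~\ref{thm:line}).

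\begin{example}
Let $\eta=\frac{1.9}{L}$, so that $T=5$. For every convex $L$-smooth function and every $x_0$, no decrement exceeds $2.56$ times an earlier one, the curve is never strictly concave at five consecutive steps, and $n\mapsto f(x_{5n})$ is convex.
\end{example}

\section{Preliminaries}

Throughout, $\eta\in(0,\frac2L)$, $0\le\mu<L$, and $0$-strongly convex means convex. We write $g_n=\nabla f(x_n)$ and
\[
h=\eta L~,\qquad \delta=2-h~,\qquad \rho=h-1=1-\delta~,\qquad T=\frac1{2\delta}~,\qquad \theta=1-\frac\mu L~.
\]
Note that $1-\rho^2=h\delta$, and that $\eta>\frac{1.75}{L}$ is equivalent to $T>2$. Replacing $(f,\eta)$ by $(f/L,\eta L)$ leaves the iterates unchanged, so in the proofs we normalize $L=1$ and $\eta=h$.

\begin{definition}
A \emph{concave run of length $k\ge1$} starting at $n$ is a chain $\Delta_n<\Delta_{n+1}<\dots<\Delta_{n+k}$.
\end{definition}

As in the performance estimation approach of \citet{drori} and \citet{taylor}, both our bounds and our examples rest on the following characterization.

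\begin{lemma}[{\citealp[Theorem 4]{taylor}}]\label{lem:interp}
Let $(x_i,g_i,f_i)\in\mathbb{R}^d\times\mathbb{R}^d\times\mathbb{R}$ be finitely many triples. There is a convex $L$-smooth $f:\mathbb{R}^d\to\mathbb{R}$ with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$ if and only if
\[
S_{i,j}:=2\left(f_i-f_j-\inner{g_j}{x_i-x_j}\right)-\frac1L\norm{g_i-g_j}^2\ge0\qquad\text{for all } i,j~.
\]
\end{lemma}

We recall some standard consequences. If $f$ is $1$-smooth and $\mu$-strongly convex, then $\psi(x)=\frac12\norm{x}^2-f(x)$ is convex and $\theta$-smooth. Adding two of the inequalities in Lemma~\ref{lem:interp} gives
\begin{equation}\label{eq:coco}
\norm{\nabla\psi(x)-\nabla\psi(y)}^2\le\theta\inner{\nabla\psi(x)-\nabla\psi(y)}{x-y}~.
\end{equation}
Equivalently, $\nabla\psi-\frac\theta2\mathrm{Id}$ is $\frac\theta2$-Lipschitz. So the update map $G=\mathrm{Id}-h\nabla f=h\nabla\psi-\rho\,\mathrm{Id}$ has Lipschitz constant at most
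\begin{equation}\label{eq:lip}
\left|\tfrac{\theta h}2-\rho\right|+\tfrac{\theta h}2=\max\{\rho,1-\mu h\}\le1~.
\end{equation}
Since $x_n-x_{n+1}=hg_n$ and $x_n-x_{n+2}=h(g_n+g_{n+1})$, both $\norm{g_n}$ and $\norm{g_n+g_{n+1}}$ are non-increasing. The first of these facts is Theorem 3 of \citet{bsz}.

\section{Gradient Descent}

We begin with the size of a failure of convexity. Consider the polynomial
\[
P(K)=\delta(K-\rho^2)(K+1+\theta h^2)-\theta h\rho^4~.
\]
It increases to infinity on $[1,\infty)$, and $P(1)=h\left(2(1-\theta)\delta^2+4\theta\delta-\theta\right)$. With $\eta_*$ as in \eqref{eq:threshold}, we therefore have $P(1)=0$ for $\eta=\eta_*$ and $P(1)<0$ for $\eta\in(\eta_*,\frac2L)$.

\begin{theorem}\label{thm:main}
Let $f:\mathbb{R}^d\to\mathbb{R}$ be $L$-smooth and $\mu$-strongly convex, with $0\le\mu<L$, and let $\eta\in(0,\frac2L)$. Let $K=1$ if $\eta\le\eta_*(\mu,L)$, and otherwise let $K$ be the root of $P$ in $(1,\infty)$. Then for every $x_0$,
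\[
\Delta_m\le K\Delta_n\qquad\text{for all } m>n\ge0~.
\]
In particular, the optimization curve is convex whenever $\eta\le\eta_*(\mu,L)$.
\end{theorem}

For $\mu=0$ we have $P(K)=\delta K^2+2h\delta K-2\rho^2$, which gives \eqref{eq:intro}. The proof compares the decrements with an auxiliary sequence that is monotone even when they are not. Parts (i) and (ii) use the same three pairs of iterates as the proof of \citet{bsz}, with weights adapted to $h$ and $\mu$.

\begin{proof}
The function $f$ is $L'$-smooth for all $L'\ge L$, and $\eta_*(\mu,L')$ is continuous in $L'$ and tends to $0$ as $L'\to\infty$. If $\eta<\eta_*$, we can thus increase $L$ until $\eta=\eta_*$. So assume $\eta\ge\eta_*$ and normalize $L=1$. Then $h\ge\frac74$, $K\ge1$ and $P(K)=0$. Define
\[
A_n=h\delta\norm{g_n}^2+\frac1\theta\norm{\rho g_n+g_{n+1}}^2~.
\]
We prove that
\[
\text{(i)}\ \ A_n\le2\Delta_n~,\qquad\text{(ii)}\ \ 2\Delta_{n+1}\le KA_n~,\qquad\text{(iii)}\ \ A_{n+1}\le A_n~.
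\]
The theorem then follows from $2\Delta_m\le KA_{m-1}\le KA_n\le2K\Delta_n$.

It suffices to treat $n=0$. Translate the coordinates so that $x_0=g_0=:x$, and add a constant to $f$ so that $f(x_0)=\frac12\norm{x}^2$. Then $\psi=\frac12\norm{\cdot}^2-f$ satisfies $\psi(x_0)=0$ and $\nabla\psi(x_0)=0$. With $a=\nabla\psi(x_1)$ and $y=\nabla\psi(x_2)$, we have
\[
x_1=-\rho x~,\quad x_2=\rho^2x+ha~,\quad A_0=h\delta\norm x^2+\frac{\norm a^2}{\theta}~,\quad A_1=h\delta\norm{g_1}^2+\frac{\norm{y-a}^2}{\theta}~.
\]

\emph{Proof of (i).} Lemma~\ref{lem:interp}, applied to $\psi$, gives $\xi:=\psi(x_1)-\frac1{2\theta}\norm a^2\ge0$. Hence
\begin{equation}\label{eq:first}
2\Delta_0=(1-\rho^2)\norm x^2+2\psi(x_1)=A_0+2\xi\ge A_0~.
\end{equation}

\emph{Proof of (ii).} Let $B=K+1+\theta h^2$ and $v=\frac{h\rho^2}{B}x+\frac1\theta a$. We expand $2\Delta_1=\norm{x_1}^2-\norm{x_2}^2-2\psi(x_1)+2\psi(x_2)$, and then use $P(K)=0$ to complete the square:
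\begin{align}
KA_0-2\Delta_1&=(K-\rho^2)h\delta\norm x^2+2h\rho^2\inner xa+\frac B\theta\norm a^2+2\xi-2\psi(x_2)\notag\\
&=\theta B\norm v^2+2\xi-2\psi(x_2)~.\label{eq:square}
\end{align}
Two further applications of Lemma~\ref{lem:interp} to $\psi$ give
\[
\psi(x_2)\le\inner y{x_2-x_0}-\frac{\norm y^2}{2\theta}~,\qquad
\psi(x_2)\le\xi+\inner y{x_2-x_1+\frac a\theta}-\frac{\norm y^2}{2\theta}~.
\]
Average them with weights $1-b$ and $b$, where $b\in[0,1]$, and maximize over $y$. This yields
\begin{equation}\label{eq:psi2}
2\psi(x_2)\le2b\xi+\theta\norm w^2~,\qquad w=h(b-\delta)x+\frac{\theta h+b}{\theta}a~.
\end{equation}
Put $\zeta=\theta h+\delta=2-\mu h\in(0,2]$ and $X=B-\rho^2=K+h\zeta$, and choose $b=\delta+\zeta\rho^2/X$. This is admissible, because $0<b\le\delta+\rho^2/h\le\delta+\rho=1$. Since $\theta h+b=\zeta B/X$, we get $w=(\zeta B/X)v$. By \eqref{eq:square} and \eqref{eq:psi2},
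\[
KA_0-2\Delta_1\ge\theta B\left(1-\frac{\zeta^2(X+\rho^2)}{X^2}\right)\norm v^2~.
\]
The bracket is increasing in $X>0$, and $X\ge1+h\zeta$, so it suffices to check its sign at $X=1+h\zeta$. There, using $h\ge\frac74$ and $2+2\zeta-\zeta^2\ge2$,
\[
X^2-\zeta^2(X+\rho^2)=1-2\zeta^2+h\zeta(2+2\zeta-\zeta^2)\ge1-2\zeta^2+\tfrac72\zeta=(2-\zeta)\left(2\zeta+\tfrac12\right)\ge0~.
\]

\emph{Proof of (iii).} Expanding the squares shows that
\[
\theta A_n=\rho\norm{g_n+g_{n+1}}^2+\delta(1-\mu h)\norm{g_n}^2+\delta\norm{g_{n+1}}^2~.
\]
If $\mu h\le1$, every term is non-increasing in $n$ and we are done. Suppose that $\mu h>1$. Then $\norm{g_1}\le\rho\norm x$ by \eqref{eq:lip}, and $q:=\theta h/2<\frac12$. Inequality \eqref{eq:coco} at $x_0,x_2$ reads $\norm y^2\le2q\inner y{a-\delta x}$, that is, $\norm{y-q(a-\delta x)}\le q\norm{a-\delta x}$. Therefore
\[
\norm{y-a}\le(1-q)\norm{a+\tfrac{q\delta}{1-q}x}+q\norm{a-\delta x}~.
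\]
By convexity of the square,
\[
\norm{y-a}^2\le\norm a^2+\frac{q\delta^2}{1-q}\norm x^2\le\norm a^2+\theta h\delta^2\norm x^2~.
\]
Hence $A_1\le h\delta(\rho^2+\delta)\norm x^2+\norm a^2/\theta\le A_0$, as $\rho^2+\delta\le1$.
\end{proof}

Above the threshold, the constant $K$ is attained in one dimension. In particular, $\eta_*$ cannot be increased for any $\mu$. The example is a variant of the one-sided Huber function used by \citet{bsz}.

\begin{theorem}\label{thm:tight}
For all $0\le\mu<L$ and $\eta\in(\eta_*(\mu,L),\frac2L)$, there are an $L$-smooth $\mu$-strongly convex $f:\mathbb{R}\to\mathbb{R}$ and $x_0\in\mathbb{R}$ such that $\Delta_1=K\Delta_0>\Delta_0$.
\end{theorem}

\begin{proof}
Keep the notation of the previous proof and let $\tau=h\rho^2/B$. Since $B\ge2>h\rho$, we have $0<\tau<\rho$. Take
\[
f(t)=\tfrac12t^2-\tfrac\theta2\max\{0,t-\rho+\tau\}^2~,\qquad x_0=-1~.
\]
The derivative $f'$ is continuous and piecewise linear with slopes $1$ and $\mu$, and $\psi$ vanishes on $(-\infty,0]$. We compute $x_1=\rho$, $a=\theta\tau$ and $x_2=-\rho^2(1-\theta h^2/B)<0$. Thus $\xi=0$, $v=0$ and $\psi(x_2)=0$. Now \eqref{eq:first} and \eqref{eq:square} give $2\Delta_0=A_0>0$ and $2\Delta_1=KA_0$.
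\end{proof}

\section{Multiple Steps}

We now ask how long a failure of convexity can last. In this section $f$ is only assumed convex and smooth. With $L=1$ and $S_{i,j}$ as in Lemma~\ref{lem:interp}, define
\[
c_j=2(\Delta_j-\Delta_{j+1})~,\quad D_j=\norm{g_j-g_{j+1}}^2~,\quad E_j=\norm{g_j-g_{j+2}}^2~,\quad p_j=S_{j+1,j}~,\quad r_j=S_{j,j+1}~.
\]
All of these except possibly $c_j$ are non-negative. The triangle inequality gives
\begin{equation}\label{eq:triangle}
E_j\ge\left(\sqrt{D_j}-\sqrt{D_{j+1}}\right)^2~,\qquad E_j+D_{j+1}\ge\tfrac12D_j~.
\end{equation}

\begin{lemma}\label{lem:local}
For every $j\ge0$,
\begin{align}
c_j&=p_j+2r_j+p_{j+1}-(1-2\delta)D_j+D_{j+1}~,\label{eq:I}\\
c_j&\ge r_j-p_j+E_j~,\label{eq:II}\\
c_j&\ge r_j-r_{j+1}+\tfrac\delta2(D_j-D_{j+1})~.\label{eq:III}
\end{align}
\end{lemma}

\begin{proof}
By the update rule, $p_j=-2\Delta_j+2h\norm{g_j}^2-D_j$ and $r_j=2\Delta_j-2h\inner{g_j}{g_{j+1}}-D_j$. Substituting these gives \eqref{eq:I}. It also gives
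\[
c_j+p_j-r_j-E_j=-2\Delta_j-2\Delta_{j+1}+2h\inner{g_j}{g_j+g_{j+1}}-E_j=S_{j+2,j}\ge0~,
\]
which is \eqref{eq:II}. Finally, since $D_j-D_{j+1}+E_j=2\inner{g_j-g_{j+2}}{g_j-g_{j+1}}$,
\begin{align*}
c_j+r_{j+1}-r_j-\tfrac\delta2(D_j-D_{j+1}+E_j)&=h\inner{g_j-g_{j+2}}{g_j+g_{j+1}}-E_j\\
&=\tfrac12(S_{j+2,j}+S_{j,j+2})\ge0~,
\end{align*}
which implies \eqref{eq:III}.
\end{proof}

The first consequence is that for every $\eta<\frac2L$, convexity holds on a coarser grid whose spacing depends only on $\eta L$.

\begin{theorem}\label{thm:stride}
Let $f:\mathbb{R}^d\to\mathbb{R}$ be convex and $L$-smooth, and let $\eta\in(0,\frac2L)$. For every $x_0$ and every integer $s\ge T\ln2+\frac32$, the sequence $n\mapsto f(x_{sn})$ is convex.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} we may assume $\delta<\frac14$. We have $s\ge2$, and $\ln(1+\frac1T)\ge1/(T+\frac12)$ gives $(1+2\delta)^{s-1}\ge2$. Let $m=2s-2$ and $w_j=\min\{j+1,2s-1-j\}$. Then
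\begin{equation}\label{eq:tent}
2\left(f(x_0)-2f(x_s)+f(x_{2s})\right)=\sum_{j=0}^mw_jc_j~.
\end{equation}
As $x_0$ is arbitrary, it suffices to show that this sum is non-negative. Define
\[
\alpha_{-2}=\alpha_{-1}=0~,\qquad \alpha_j=\tfrac14\left(\min\{(1+2\delta)^{j+1},2\}-1\right)\quad(0\le j<m)~,\qquad\alpha_m=\tfrac38~.
\]
Note that $\alpha_j=\frac14$ for $s-2\le j<m$. For $0\le j\le m$, multiply \eqref{eq:I}, \eqref{eq:II} and \eqref{eq:III} by
\[
\alpha_j~,\qquad\alpha_j+\alpha_{j-1}~,\qquad\nu_j=w_j-2\alpha_j-\alpha_{j-1}
\]
respectively. These weights are non-negative and add up to $w_j$, and $\nu_m=0$. Summing over $j$ bounds \eqref{eq:tent} from below by a linear combination of the $p_j,E_j,r_j,D_j$. The terms $p_0,\dots,p_m$ cancel, $r_{m+1}$ does not appear, and $p_{m+1}$ and all $E_j$ have non-negative coefficients.

Let $\epsilon_j=1$ for $j<s$ and $\epsilon_j=-1$ for $j\ge s$. For $0\le j\le m$, the coefficient of $r_j$ is
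\[
\alpha_j+2\alpha_{j-1}+\alpha_{j-2}+\epsilon_j~.
\]
This is non-negative, because for $j\ge s$ all three $\alpha$'s are at least $\frac14$. The coefficient of $D_j$ is
\[
\gamma_j=-(1-\delta)\alpha_j+\left(1+\tfrac\delta2\right)\alpha_{j-1}+\tfrac\delta2\alpha_{j-2}+\tfrac\delta2\epsilon_j~.
\]
For $j<s$, put $Y_i=\alpha_i+\frac14$. Then $Y_j\le(1+2\delta)Y_{j-1}$ and $Y_{j-2}\ge(1-2\delta)Y_{j-1}$, so
\[
\gamma_j=-(1-\delta)Y_j+\left(1+\tfrac\delta2\right)Y_{j-1}+\tfrac\delta2Y_{j-2}\ge\delta^2Y_{j-1}\ge0~.
\]
For $s\le j<m$ we have $\gamma_j=0$, and $\gamma_m=-\frac{1-\delta}8$. The one negative term $\gamma_mD_m$ is outweighed by the terms $\frac38D_{m+1}+\frac58E_m$, whose sum is at least $\frac3{16}D_m$ by \eqref{eq:triangle}.
\end{proof}

The second consequence is a bound on concave runs. Along such a run, $D_j$ is forced to decrease at least linearly, and it cannot become negative.

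\begin{theorem}\label{thm:run}
Let $f:\mathbb{R}^d\to\mathbb{R}$ be convex and $L$-smooth, and let $\eta\in(0,\frac2L)$. If the optimization curve has a concave run of length $k\ge1$, then $T>2$ and
\[
k<T-\tfrac12\ln T~.
\]
\end{theorem}

\begin{proof}
We may assume $c_0,\dots,c_{k-1}<0$. By \eqref{eq:I},
\begin{equation}\label{eq:drop}
D_j-D_{j+1}>2\delta D_j+p_j+2r_j+p_{j+1}\qquad(0\le j<k)~.
\end{equation}
In particular $D_0>D_1>\dots>D_k\ge0$. Replacing $f$ by $\beta^2f(\cdot/\beta)$ and $x_0$ by $\beta x_0$ multiplies all the quantities in Lemma~\ref{lem:local} by $\beta^2$, so we may assume $D_0=T$. Then \eqref{eq:II}, and \eqref{eq:III} after summation, give
\[
p_j\ge r_j+E_j\quad(j<k)~,\qquad r_j\ge\tfrac\delta2(D_0-D_j)=\tfrac14-\tfrac\delta2D_j\quad(j\le k)~.
\]
Inserting these in \eqref{eq:drop} and using $D_{j+1}<D_j$, we get
\begin{equation}\label{eq:linear}
D_j-D_{j+1}>1+E_j+E_{j+1}\qquad(0\le j\le k-2)~.
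\end{equation}
For $j=k-1$ we use $p_k\ge0$ and \eqref{eq:triangle} instead:
\[
D_{k-1}>2\delta D_{k-1}+3r_{k-1}+E_{k-1}+D_k\ge\tfrac34+\tfrac{1+\delta}2D_{k-1}~.
\]
So $(1-\delta)D_{k-1}>\frac32$. It follows that $D_{k-1}>\frac32$ and $T-\frac12=(1-\delta)D_0>\frac32$, whence $T>2$.

Next we bound the $E_j$ from below. Let $\Lambda_j=\ln(D_j+\frac12)$. For $j\le k-2$ we have $t:=D_j-D_{j+1}>1$, and \eqref{eq:triangle} gives
\[
E_j\ge\frac{t^2}{(\sqrt{D_j}+\sqrt{D_{j+1}})^2}\ge\frac{t^2}{4D_{j+1}+2t}\ge\frac{t}{4D_{j+1}+2}\ge\frac{\Lambda_j-\Lambda_{j+1}}4~.
\]
Also, the function $u\mapsto\frac12\ln(u^2+\frac12)$ is $\frac1{\sqrt2}$-Lipschitz, so $\frac12(\Lambda_0-\Lambda_1)\le\sqrt{E_0/2}\le E_0+\frac18$. For $k\ge2$, summing \eqref{eq:linear} yields
\[
T-D_{k-1}>k-1+E_0+2\sum_{j=1}^{k-2}E_j\ge k-\tfrac98+\tfrac12(\Lambda_0-\Lambda_{k-1})~.
\]
With $\Phi(u)=u-\frac12\ln(u+\frac12)$, this says $\Phi(T)-\Phi(D_{k-1})>k-\frac98$, which is trivially true for $k=1$ as well. The function $\Phi$ increases on $[0,\infty)$, so $\Phi(D_{k-1})>\frac32-\frac12\ln2>\frac98$. Hence $k<\Phi(T)<T-\frac12\ln T$.
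\end{proof}

The next theorem shows that both bounds are nearly attained.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that for all $L>0$ and $\eta\in(\frac{1.75}L,\frac2L)$, each of the following occurs for some convex $L$-smooth $f:\mathbb{R}^d\to\mathbb{R}$ that attains its minimum, and some $x_0$:
\begin{enumerate}
\item[(a)] a concave run of length at least $T-C\ln T$, in some finite dimension $d$;
\item[(b)] a concave run of length at least $T-CT^{1/3}$, with $d=2$;
\item[(c)] non-convexity of $n\mapsto f(x_{sn})$, with $d=2$, for any prescribed integer $1\le s\le T\ln2-C$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In the examples, the iterates oscillate across a valley while drifting along it. The drift acts as a clock, which lets us prescribe how the oscillation dies out. Convexity of $f$ forces the drift to slow down, but by too little to cancel the concavity that the oscillation contributes. A separate direction for the drift is indeed needed:

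\begin{theorem}\label{thm:line}
If $f:\mathbb{R}\to\mathbb{R}$ is convex and $L$-smooth and $\eta\in(0,\frac2L)$, then the optimization curve has no concave run of length $2$.
\end{theorem}

\begin{proof}
Let $G$ be the update map and $H(x)=f(x)-f(G(x))$, so that $\Delta_n=H(x_n)$. The function $H$ is locally Lipschitz, with $H'(x)=f'(x)-f'(G(x))G'(x)$ almost everywhere. Recall that $|G'|\le1$ and $|f'(G(x))|\le|f'(x)|$. Thus $H$ is non-decreasing on the interval $\{f'>0\}$ and non-increasing on the interval $\{f'<0\}$. On each of them, $H(x)$ is therefore a non-decreasing function of $f(x)$. Consequently $\Delta_m\le\Delta_n$ whenever $m>n$ and $x_m,x_n$ lie in the same interval.

Suppose that $\Delta_n<\Delta_{n+1}<\Delta_{n+2}$. Then $\Delta_{n+2}>0$, so $f'$ vanishes at none of $x_n,x_{n+1},x_{n+2}$. Two of these points lie in the same interval, a contradiction.
\end{proof}

\section{Conclusion and Discussion}

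We have extended the convexity theorem of \citet{bsz} to all step sizes below $\frac2L$. A later decrement can exceed an earlier one by an explicit factor and no more, and for $\mu=0$ this factor is asymptotic to $\sqrt{2/(2-\eta L)}$. The sampling interval that guarantees convexity is $T\ln2+O(1)$, and the longest concave run has length $T-\Theta(\log T)$.

Some questions remain. We have not determined the coefficient of the logarithm, or whether the loss of order $T^{1/3}$ is necessary in the plane. Our long runs consist of nearly equal decrements, whereas Theorem~\ref{thm:tight} gives a single large jump, so one may ask for the trade-off between the length and the steepness of a run. It would also be interesting to find the sharp dependence of Theorems~\ref{thm:stride} and~\ref{thm:run} on $\mu$.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We take $L=1$ and $0<\delta<\frac14$. The following lemma turns a prescribed oscillation $(-1)^ju_j$ into a gradient descent trajectory with one extra coordinate. The numbers $\sigma_k$ measure how much the drift in that coordinate slows down.

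\begin{lemma}\label{lem:realize}
Let $u_0,\dots,u_{N+1}\in\mathbb{R}^d$. For $0\le j\le N$, put
\[
a_j=\frac{u_j+u_{j+1}}h~,\qquad z_j=u_j-a_j=\frac{\rho u_j-u_{j+1}}h~.
\]
Assume that $\inner{a_j}{z_i}\ge0$ for all $i,j$, and let $\sigma_0,\dots,\sigma_{N-1}$ satisfy
\begin{equation}\label{eq:sigma}
\sigma_k>\frac{\inner{a_k-a_{k+1}}{z_i-z_{k+1}}}{i-k-1}\qquad\text{for all } 0\le i\le N,\ i\ne k+1~.
\end{equation}
Then there are a convex $1$-smooth function on $\mathbb{R}^{d+1}$ that attains its minimum, and a starting point, such that for $0\le j\le N-2$,
\begin{equation}\label{eq:realize}
\Delta_j-\Delta_{j+1}=\frac{\norm{u_j}^2-2\norm{u_{j+1}}^2+\norm{u_{j+2}}^2}h+2\sigma_j+\frac{\norm{a_{j+1}-a_{j+2}}^2-\norm{a_j-a_{j+1}}^2}2~.
\end{equation}
\end{lemma}

\begin{proof}
Set $\tau_0=F_0=0$, $\tau_{k+1}=\tau_k+\sigma_k$ and $F_{k+1}=F_k+\inner{a_k}{z_{k+1}-z_k}+\tau_k$. Let
\[
R_{i,j}=F_i-F_j-\inner{a_j}{z_i-z_j}-\tau_j(i-j)~.
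\]
Then $R_{i,i}=0$ and
\[
R_{i,k}-R_{i,k+1}=\sigma_k(i-k-1)-\inner{a_k-a_{k+1}}{z_i-z_{k+1}}~.
\]
By \eqref{eq:sigma}, this difference is positive for $k<i-1$, zero for $k=i-1$, and negative for $k\ge i$. So $R_{i,i-1}=0$, and $R_{i,j}>0$ for $j\notin\{i-1,i\}$. We can thus fix $\varepsilon>0$ such that $R_{i,j}+\varepsilon(i-j)>0$ for all $i\ne j$.

For $M>0$, let $v_0=0$ and $v_{j+1}=v_j+hM-\tau_j/M$. For $0\le j\le N$ define
\[
x_j=\left((-1)^ju_j,\ v_j\right)~,\quad g_j=\left((-1)^ja_j,\ -M+\frac{\tau_j}{hM}\right)~,\quad f_j=F_j+\varepsilon j+\tfrac12\norm{a_j}^2-Mv_j~.
\]
Then $x_{j+1}=x_j-hg_j$, and expanding the definition of $S_{i,j}$ gives
\[
\tfrac12S_{i,j}=F_i-F_j+\varepsilon(i-j)-(-1)^{i+j}\inner{a_j}{z_i}+\inner{a_j}{z_j}-\frac{\tau_j(v_i-v_j)}{hM}-\frac{(\tau_i-\tau_j)^2}{2h^2M^2}~.
\]
As $M\to\infty$ we have $(v_i-v_j)/(hM)\to i-j$. Since $\inner{a_j}{z_i}\ge0$, the right-hand side tends to a limit that is at least $R_{i,j}+\varepsilon(i-j)$. Fix $M$ so large that $S_{i,j}>0$ for all $i\ne j$ and that every $g_j$ has a negative last coordinate.

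Add one more triple $(x_*,0,f_*)$, with $f_*=\min_j(f_j-\frac12\norm{g_j}^2)$ and $x_*=(0,v_*)$. Then $S_{j,*}\ge0$ for all $j$, and $S_{*,j}\ge0$ for all $j$ if $v_*$ is large enough. By Lemma~\ref{lem:interp}, some convex $1$-smooth function interpolates all the triples. It is minimized at $x_*$, and gradient descent from $x_0$ visits $x_1,\dots,x_N$. Finally, $\inner{a_j}{u_j-u_{j+1}}=(\norm{u_j}^2-\norm{u_{j+1}}^2)/h$, so
\[
\Delta_j=f_j-f_{j+1}=hM^2-\varepsilon-2\tau_j+\frac{\norm{u_j}^2-\norm{u_{j+1}}^2}h-\frac{\norm{a_j-a_{j+1}}^2}2~.
\]
Taking differences gives \eqref{eq:realize}.
\end{proof}

Let $\lambda=-2\ln\rho$. From $\delta\le-\ln(1-\delta)\le\frac{\delta}{1-\delta}$ we get
\begin{equation}\label{eq:lambda}
T-\tfrac12\le\frac1\lambda\le T~.
\end{equation}
It suffices to prove Theorem~\ref{thm:lower} for $T$ above an absolute constant. For the remaining $T>2$, enlarging $C$ makes (c) vacuous and reduces (a) and (b) to the run of length one in Theorem~\ref{thm:tight}.

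\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
We choose $\norm{u_j}^2$ to be a slightly concave, nearly linear function of $j$. Let $\Gamma\ge3$ be an absolute constant to be fixed at the end, and let $T$ be large in terms of $\Gamma$. The two parts use the following data:
\[
\begin{array}{c|c|c|c|c}
 & m & t_0 & \Psi(t) & \omega(t)\\ \hline
\text{(a)} & \Gamma^2 & T-\frac12-\Gamma\ln T & t+\Gamma\ln t & 1\\[2pt]
\text{(b)} & T^{1/3} & T-\frac12-4\Gamma T^{1/3} & t+4\Gamma\sqrt{t/m} & \sqrt{t/m}
\end{array}
\]
In both cases $m\ge8$, and for $t\in[m,t_0]$,
\begin{equation}\label{eq:Psi}
t\le\Psi(t)\le2t~,\qquad1\le\Psi'(t)\le2~,\qquad-\frac1t\le\Psi''(t)=-\frac{\Gamma\omega(t)}{t^2}~,\qquad\lambda\Psi(t)\le1~.
\end{equation}
The first three statements use $\ln t\le\sqrt t$ and $t\ge\Gamma^2$ in (a), and $m\ge4\Gamma$ in (b). The last follows from $\Psi(t_0)\le T-\frac12$ and \eqref{eq:lambda}, and it implies $\lambda\le1/t$. All constants in the $O(\cdot)$ notation below are absolute. In particular, they do not depend on $\Gamma$.

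\emph{Step 1: the curve.} For $V>0$, define $\varphi(V)\in L^2(0,\infty)$ in case (a) to be the function $\xi\mapsto\sqrt2e^{-\xi/V}$. In case (b), let $\varphi(V)=\sqrt V\in\mathbb{R}$. In both cases $\varphi(V)$ and $\varphi'(V)$ are (pointwise) non-negative, and direct computation gives
\[
\norm{\varphi(V)}^2=V~,\qquad\norm{\varphi'(V)}=O(V^{-1/2})~,\qquad\norm{\varphi''(V)}=O(V^{-3/2})~.
\]
In case (a), $\inner{\varphi(V)}{\varphi(W)}=\frac{2VW}{V+W}$, and differentiating yields
\begin{equation}\label{eq:kernel}
\inner{\varphi(V)}{\varphi'(W)}=\frac{2V^2}{(V+W)^2}\le2~,\qquad\inner{\varphi'(V)}{\varphi'(W)}=\frac{4VW}{(V+W)^3}\le\frac1V~.
\end{equation}
For $t\in[m,t_0]$, define
\[
V(t)=e^{\lambda(t_0-t)}\Psi(t)~,\qquad U(t)=\rho^{t_0-t}\varphi(V(t))~,\qquad Z(t)=\rho^{t_0-t}V'(t)\varphi'(V(t))~.
\]
Then $\norm{U}^2=\Psi$ and $U'=\frac\lambda2U+Z$. By \eqref{eq:Psi},
\[
t\le V(t)\le2et~,\qquad0\le V'(t)=e^{\lambda(t_0-t)}\left(\Psi'(t)-\lambda\Psi(t)\right)\le2e~,\qquad V''(t)=O(1/t)~.
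\]
Hence $U$ and $Z$ are pointwise non-negative, and the chain rule gives
\begin{equation}\label{eq:derivs}
\norm{U'(t)},\ \norm{Z(t)}=O(t^{-1/2})~,\qquad\norm{U''(t)},\ \norm{Z'(t)}=O(t^{-3/2})~.
\end{equation}
Moreover, for all $t,t'\in[m,t_0]$,
\begin{equation}\label{eq:far}
\inner{U'(t)}{Z(t')}=O\left(\omega(t)/t\right)~.
\end{equation}
In case (a), this follows from $U'=\frac\lambda2U+Z$, \eqref{eq:kernel} and $\lambda\le1/t$. In case (b), it follows from \eqref{eq:derivs} and $t'\ge m$.

\emph{Step 2: the hypotheses of Lemma~\ref{lem:realize}.} Let $N=\lfloor t_0-m\rfloor-1$, and for $0\le j\le N+1$ put $t_j=t_0-j$ and $u_j=U(t_j)$. We identify the span of these finitely many vectors with a Euclidean space, which is $\mathbb{R}$ in case (b). We have
\[
z_i=\frac1h\int_0^1\rho^{1-y}Z(t_i-y)\,dy~,\qquad a_k-a_{k+1}=\frac1h\int_{t_k-2}^{t_k}U'(t)\,dt~.
\]
All $a_j$ and $z_i$ are pointwise non-negative, so $\inner{a_j}{z_i}\ge0$.

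Consider the quotient in \eqref{eq:sigma}. If $|i-k-1|\ge t_k/2$, it is $O(\omega(t_k)/t_k^2)$ by \eqref{eq:far}. Otherwise, the arguments of $Z$ in the formulas for $z_i$ and $z_{k+1}$ are at least $t_k/2-2\ge t_k/4$. Then \eqref{eq:derivs} gives
\[
\norm{z_i-z_{k+1}}=O\left(|i-k-1|\,t_k^{-3/2}\right)~,\qquad\norm{a_k-a_{k+1}}=O\left(t_k^{-1/2}\right)~,
\]
so the quotient is $O(t_k^{-2})$. As $\omega\ge1$, condition \eqref{eq:sigma} holds with $\sigma_k=C_1\omega(t_k)/t_k^2$ for an absolute constant $C_1$.

\emph{Step 3: concavity.} By \eqref{eq:derivs}, the first differences of $(a_j)$ are $O(t_j^{-1/2})$ and the second differences are $O(t_j^{-3/2})$. So the last term of \eqref{eq:realize} is $O(t_j^{-2})$. The first term equals $\Psi''(t)/h$ for some $t\in[t_j-2,t_j]$. Since $\omega(t)/t^2$ is decreasing and $h<2$, we obtain
\[
\Delta_j-\Delta_{j+1}\le\left(C_2-\frac\Gamma2\right)\frac{\omega(t_j)}{t_j^2}\qquad(0\le j\le N-2)
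\]
for an absolute constant $C_2$. Fix $\Gamma>\max\{3,2C_2\}$. Then $\Delta_0<\Delta_1<\dots<\Delta_{N-1}$, which is a concave run of length $N-1\ge t_0-m-3$. For a suitable $C$, this is at least $T-C\ln T$ in case (a) and at least $T-CT^{1/3}$ in case (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Suppose first that $s\le T/3$. For large $T$, the run constructed for (b) starts at $0$ and has length at least $2s-1$. Every term of the sum in \eqref{eq:tent} is then negative, and we are done.

Now let $T/3<s\le T\ln2-C$. Fix a smooth non-increasing $\chi:\mathbb{R}\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. We apply Lemma~\ref{lem:realize} with $d=1$, $N=2s$ and $u_j=\rho^j\chi(j/s)$. Here $a_j\ge0$ and
\[
z_j=\frac{\rho^{j+1}}h\left(\chi\left(\frac js\right)-\chi\left(\frac{j+1}s\right)\right)\ge0~.
\]
Both $\lambda$ and $1/s$ are $O(1/T)$. So the first differences of $(a_j)$ are $O(T^{-1})$, while its second differences and the first differences of $(z_j)$ are $O(T^{-2})$. We can therefore take $\sigma_k=O(T^{-3})$, and the last term of \eqref{eq:realize} is $O(T^{-3})$ too. Summing \eqref{eq:realize} with the weights $w_j$ of \eqref{eq:tent}, whose total is $s^2\le T^2$, gives
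\[
f(x_0)-2f(x_s)+f(x_{2s})\le\frac{u_0^2-2u_s^2+u_{2s}^2}h+\frac{C_3}T=\frac{1-2e^{-\lambda s}}h+\frac{C_3}T~,
\]
where $C_3$ is absolute and does not depend on $C$. For $C\ge1$, \eqref{eq:lambda} gives $\lambda s\le\ln2-(C-1)/T$, so $2e^{-\lambda s}\ge1+(C-1)/T$. The right-hand side is thus negative once $C>2C_3+1$.
\end{proof}

\end{document}
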